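# Minimax Rates for Neyman-Pearson Classification under One-Sided Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Tong (2013) bounded the excess type II error of plug-in Neyman-Pearson (NP) classifiers under a margin assumption and global Hölder smoothness. We ask how far the smoothness can be localized. The densities are bounded on the unit cube of $\mathbb R^d$, the class 0 density is bounded below, and the margin exponent is $\gamma$. Of two points at distance $t$ on opposite sides of the decision boundary, one must have density ratio within $Lt^\beta$ of the oracle threshold, and both within $L\omega(t)$. The model is empty unless $\beta\gamma\le1$. For a fixed level and confidence and a large enough margin constant, we find the minimax rate up to constants for every modulus $t^\beta\le\omega(t)\le1$.

Suppose that the class 0 density is known and there are $m$ class 1 observations. Classical classification at the oracle threshold then has rate $m^{-\beta(1+\gamma)/(2\beta+d)}$ for every $\omega$. If $\omega(t)=t^{\beta'}$ with $0\le\beta'<\beta$, the NP rate has the additional term $(\log m/m)^{(\beta'+\beta\gamma)/(2\beta'+d)}$. This term is polynomially larger when $d>2\beta\gamma$, and so whenever $d\ge3$. Neither knowledge of the threshold nor Tong's detection condition removes it. A multiscale plug-in classifier attains the minimax rate. For these $\omega$, kernel plug-in classifiers with a deterministic bandwidth in the usual consistency range are polynomially slower.

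**Keywords:** Neyman-Pearson paradigm, plug-in approach, minimax lower bound, local smoothness, anomaly detection

## 1. Introduction

The optimal classifiers of the classical and the Neyman-Pearson paradigms both threshold the ratio of the class conditional densities. One might therefore expect the two learning problems to differ only by the cost of locating the threshold. This paper gives a nonparametric model in which they have different minimax exponents even when the threshold is given.

### 1.1 Neyman-Pearson Paradigm

Let $R_0$ and $R_1$ denote the type I and type II errors. The NP oracle $\phi^*$ minimizes $R_1$ subject to $R_0\le\alpha$. It has the form $\mathbb 1(p_1/p_0\ge C^*)$. Following Tong (2013), we ask that a classifier $\hat\phi$ satisfy, with high probability,

$$R_0(\hat\phi)\le\alpha\qquad\text{and}\qquad R_1(\hat\phi)-R_1(\phi^*)\le\rho,\tag{1}$$

and we look for the smallest possible $\rho$. The same oracle minimizes the weighted risk $R_1+C^*R_0$. We call minimization of this risk, with $C^*$ given, the *classical problem*.

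Scott and Nowak (2005) studied NP classification with a relaxed constraint. Rigollet and Tong (2011) showed that the strict constraint can defeat classifiers confined to a given class when $p_0$ is unknown. Tong (2013) obtained (1) for kernel plug-in classifiers. For unknown $p_0$ he introduced a *detection condition*, which requires enough mass near the threshold. Zhao et al. (2016) and Tong et al. (2020) carried this approach to high-dimensional and parametric models. Kalan and Kpotufe (2024) found the distribution-free minimax rates over VC classes. Up to logarithms, those rates are no slower than the classical ones.

### 1.2 Global and Local Smoothness

For $\beta$-smooth densities, margin exponent $\gamma$ and known $p_0$, Tong's bound is $(\log m/m)^{\beta(1+\gamma)/(2\beta+d)}$. Apart from the logarithm, this is the classical rate of Audibert and Tsybakov (2007). For level sets at a known level, Rigollet and Vert (2009) obtained that rate from smoothness near the level. Tong (2013, Section 3.1) explains that he assumes global smoothness because his threshold is not available in advance. This leaves open which local conditions suffice.

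We impose smoothness only on pairs of points that lie on opposite sides of the decision boundary. The main example is a density ratio that leaves $C^*$ at most like $\mathrm{dist}^\beta$ on one side and like $\mathrm{dist}^{\beta'}$ on the other. Suppose that $p_0$ is known, that the densities are bounded with $p_0$ bounded below, that $\beta\gamma\le1$, and that the margin constant is large enough. For $0\le\beta'<\beta$ we prove the following, where $\tilde\beta=(\beta'+\beta\gamma)/(1+\gamma)$.

| | Rate | $\beta=\gamma=1,\ \beta'=0,\ d=4$ |
|---|---|---|
| Classical minimax | $m^{-\frac{\beta(1+\gamma)}{2\beta+d}}$ | $m^{-1/3}$ |
| NP minimax | $m^{-\frac{\beta(1+\gamma)}{2\beta+d}}+\left(\frac{\log m}{m}\right)^{\frac{\beta'+\beta\gamma}{2\beta'+d}}$ | $(\log m/m)^{1/4}$ |
| NP kernel plug-in, deterministic $h\to0$, $mh^d\to\infty$ | at least $m^{-\frac{\tilde\beta(1+\gamma)}{2\tilde\beta+d}}$ | at least $m^{-1/5}$ |

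When $\beta'=\beta$, the two minimax rates agree, so global smoothness is not needed. For general moduli and $d\ge2$, they agree if and only if the modulus of the rougher side is also $O(t^\beta)$. Theorem 2 covers unknown $p_0$ as well. We know of no earlier smoothness model in which NP classification with known $p_0$ and known threshold is polynomially harder than the classical problem.

The reason for the gap is simple. Consider a small island on which the ratio barely exceeds $C^*$. A classical classifier can abandon the island at almost no cost. An NP classifier that abandons it must spend the freed type I error elsewhere, where the ratio may be much lower.

For $\beta\le1$, our model contains that of Tong's Theorem 2. For $\beta>1$, our condition makes the ratio flat on at least one side of a crossing, and so it does not cover all $\beta$-smooth densities.

### 1.3 Application to Anomaly Detection

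In anomaly detection, the normal class is well sampled and little is known about the anomalies. One would like to assume regularity only on the region declared normal, and to allow abrupt changes on the region declared anomalous. Our results give the price of doing so. In the model above there is no price for the weighted risk. With a prescribed false alarm rate and $d\ge3$, there is a polynomial price, however large the normal sample.

Section 2 defines the model. Section 3 proves the upper bounds, and Section 4 proves the matching lower bounds. Section 5 treats kernel plug-in classifiers. Two technical lemmas are proved in the Appendix.

## 2. Notations and Definitions

Let $\mathcal X=[0,1)^d$, with the sup-norm $\|\cdot\|$ and Lebesgue measure $|\cdot|$. As in the Neyman-Pearson Lemma, a classifier may be randomized: it is a measurable map $\phi:\mathcal X\to[0,1]$. Class $i$ has distribution $P_i$ and density $p_i$. We write
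$$R_0(\phi)=\int\phi\,dP_0,\qquad R_1(\phi)=\int(1-\phi)\,dP_1,\qquad r=p_1/p_0 .$$

Fix $\alpha\in(0,1)$, $\delta\in(0,1/4]$, $B\ge2$, and positive $\beta,\gamma,L,C_0$ with $\beta\gamma\le1$. A *modulus* is a nondecreasing function $\omega$ on $(0,1]$ with $t^\beta\le\omega(t)\le1$.

**Condition 1** *The triple $(p_0,p_1,C^*)$ belongs to $\mathcal P(\omega)$ if, with $f=r-C^*$ and $G=\{f\ge0\}$,*

*i) $1/B\le p_0\le B$, $p_1\le B$ and $P_0(G)=\alpha$;*

*ii) $P_0(|f|\le t)\le C_0t^\gamma$ for all $t>0$;*

*iii) $\min\{|f(x)|,|f(y)|\}\le L\|x-y\|^\beta$ for all $x\in G$ and $y\notin G$;*

*iv) $\max\{|f(x)|,|f(y)|\}\le L\,\omega(\|x-y\|)$ for all $x\in G$ and $y\notin G$.*

Part ii) is the margin assumption. Part iii) says that the sets $\{f\ge t\}$ and $\{f\le-t\}$ are at least $(t/L)^{1/\beta}$ apart. Part iv) is void when $\omega\equiv1$ and $L\ge B^2$.

When $\omega(t)=t^\beta$, parts iii) and iv) bound $|f|$ by a power of the distance to the boundary. This assumption is familiar in the classical paradigm (see Blaschzyk and Steinwart, 2018). It holds, for a suitable $L$, if $p_0$ and $p_1$ satisfy i) and are $\beta$-Hölder with $\beta\le1$.

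The restriction $\beta\gamma\le1$ loses nothing. By i) to iii), a translation by $h$ changes $\mathbb 1_G$ by $O(\|h\|^{\beta\gamma})$ in $L^1$ on the common domain. If $\beta\gamma>1$, then $\mathbb 1_G$ is almost everywhere constant, which contradicts $P_0(G)=\alpha$.

The oracle is $\phi^*=\mathbb 1_G$. The excess risk in the classical problem is
$$\mathcal E(\phi)=\int|f|\,|\phi-\phi^*|\,dP_0 .$$
Integrating $(f+C^*)(\phi^*-\phi)$ gives the decomposition used by Tong (2013):

$$R_1(\phi)-R_1(\phi^*)=\mathcal E(\phi)+C^*\{\alpha-R_0(\phi)\}.\tag{2}$$

We observe three independent i.i.d. samples: $\mathcal S_1$ of size $m$ from $P_1$, and $\mathcal S_0,\tilde{\mathcal S}_0$ of size $n$ each from $P_0$. Their empirical measures are $\hat P_1,\hat P_0,\tilde P_0$. The value $n=\infty$ means that $p_0$ is known, and then $\hat P_0=\tilde P_0=P_0$. Put $N=\min(m,n)$.

**Definition 1** *The rate $\rho_{\rm NP}(\omega)$ is the infimum of all $\rho$ for which some procedure satisfies (1) with probability at least $1-\delta$ under every member of $\mathcal P(\omega)$. The rate $\rho_{\rm cl}(\omega)$ is defined in the same way with the event $\mathcal E(\hat\phi)\le\rho$, for procedures that are given $C^*$.*

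Constants, including those in $\lesssim$ and $\asymp$, may depend on $d$ and on the parameters fixed above. They never depend on $m$, $n$ or $\omega$. The same is true of the phrase "$N$ large enough."

Let $w_j=2^{-j}$, and let $j_0$ be the largest integer with $2^{j_0(2\beta+d)}\le N$. For $j\ge j_0$, define
$$\varepsilon=N^{-\frac{\beta}{2\beta+d}},\qquad \ell_j=1+j-j_0,\qquad\lambda_j=\sqrt{\frac{\ell_j}{Nw_j^d}},\qquad\psi_j=\lambda_jw_j^{\beta\gamma}.$$
These quantities satisfy

$$\lambda_{j_0}\le w_{j_0}^\beta\le1,\qquad\lambda_{j_0}\asymp w_{j_0}^\beta\asymp\varepsilon,\qquad\sqrt2\le\lambda_{j+1}/\lambda_j\le2^{(d+1)/2}.\tag{3}$$

**Definition 2** *Let $J$ be the largest $j\ge j_0$ with $\lambda_j\le\omega(w_j)$, and put*
$$\Psi=\varepsilon^{1+\gamma}+\psi_J .$$

The ratio

$$\psi_j/\psi_{j_0}=\ell_j^{1/2}\,2^{(j-j_0)(d/2-\beta\gamma)}\tag{4}$$

is increasing in $j$ if $d\ge2\beta\gamma$, and bounded otherwise. Hence $\Psi\asymp\max_{j_0\le j\le J}\psi_j$.

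## 3. Plug-in Based on a Multiscale Estimate of the Density Ratio

Let $\mathcal D_j$ be the set of dyadic cubes of side $w_j$. Let $j_1$ be the first index with $\lambda_{j_1}>1$, so that $J<j_1$. The cubes of levels $j_0,\dots,j_1$ form a forest $\mathcal T$ with $O(N)$ nodes. Write $Q^\uparrow$ for the parent of $Q$. For $Q\in\mathcal D_j$, put $\tau_Q=A\lambda_j|Q|$, where $A=8(1+B^2)A_0$ and $A_0$ is the constant of Lemma 3 in the Appendix.

**Definition 3** *Let $\hat z$ minimize, over $z\in[0,B^2]^{\mathcal T}$, the convex function*
$$\sum_{Q\in\mathcal D_{j_1}}\Big\{\tfrac12\hat P_0(Q)z_Q^2-\hat P_1(Q)z_Q\Big\}+\sum_{Q\in\mathcal T\setminus\mathcal D_{j_0}}\tau_Q\,|z_Q-z_{Q^\uparrow}| .$$
*Set $\hat r=\hat z_Q$ on each leaf $Q$. A threshold rule at $c\in[0,B^2]$ is a classifier $\mathbb 1(\hat r>c)+\vartheta\,\mathbb 1(\hat r=c)$ with $\vartheta\in[0,1]$.*

The estimator uses $\beta$ but not $\omega$. Its loss is the least squares criterion of Kanamori et al. (2009), and its penalty is a fused lasso (Tibshirani et al., 2005). The weights are modeled on the spatially adaptive tree penalties of Scott and Nowak (2006).

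The next lemma says that, within each dyadic cube, the two parts of a threshold rule lie on the correct sides of $c$ on average, up to noise. This is a form of multicalibration (Hébert-Johnson et al., 2018). The proof uses the known link between total variation penalties and minimum cuts (see Chambolle and Darbon, 2009).

**Lemma 1** *Assume Condition 1 i). There are a constant $\Lambda$ and a random function $\xi\ge0$, with $\sup_x\mathbb E\,\xi(x)^{2+\gamma}\lesssim\varepsilon^{2+\gamma}$, for which the following holds. For every $c\in[0,B^2]$, every threshold rule $\phi$ at $c$, and every $Q\in\mathcal D_j$ with $j_0\le j\le j_1$,*
$$\int_Q\phi\,(c-r-\Lambda\lambda_j-\xi)\,dP_0\le0,\qquad\int_Q(1-\phi)(r-c-\Lambda\lambda_j-\xi)\,dP_0\le0 .$$

**Proof** Take $\xi_0,\xi_1$ from Lemma 3, and define the signed measure
$$\nu=(\hat P_1-P_1-\xi_1\,dx)-c\,(\hat P_0-P_0-\xi_0\,dx).$$
Then $|\nu(Q')|\le\tau_{Q'}/8$ for all $Q'\in\mathcal T$.

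By linearity, we may assume that $\vartheta\in\{0,1\}$. The first inequality is trivial for $c=0$, so let $c>0$. Mark the nodes $Q'\subseteq Q$ with $\hat z_{Q'}\ge c$ if $\vartheta=1$, and those with $\hat z_{Q'}>c$ if $\vartheta=0$. The union of the marked leaves is $S=Q\cap\{\phi=1\}$.

Let $\chi\in\{0,1\}$ indicate whether $Q$ is marked. Call $Q'\subsetneq Q$ a *cut node* if exactly one of $Q'$ and its parent is marked. Let $T$ be the sum of $\tau_{Q'}$ over the cut nodes.

Lower all marked values by the same small amount. This move is feasible. The penalties of the cut nodes decrease at total rate $T$. The only other penalty that can change is the one joining $Q$ to its parent, and it increases at rate at most $\chi\tau_Q$. Since $\hat z$ is optimal and the marked values are at least $c$,
$$\hat P_1(S)-c\hat P_0(S)\ge T-\chi\tau_Q .$$

Telescoping along each path from $Q$ to a leaf gives $\mathbb 1_S=\chi\mathbb 1_Q+\sum_{\rm cut}\pm\mathbb 1_{Q'}$. In particular, the cut nodes cover $Q\setminus S$ when $\chi=1$. Together with (3), this yields
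$$|\nu(S)|\le\tfrac18(T+\chi\tau_Q),\qquad T\ge\sqrt2\,A\lambda_j\,\chi\,(|Q|-|S|).$$
Since $7\sqrt2>9$, we obtain
$$\int_S(r-c)\,dP_0+\int_S(\xi_1-c\xi_0)\,dx\ \ge\ \tfrac78T-\tfrac98\chi\tau_Q\ \ge\ -\tfrac98A\lambda_j|S| .$$
As $p_0\ge1/B$, the first inequality holds with $\xi=B(|\xi_1|+B^2|\xi_0|)$ and any $\Lambda\ge2AB$.

The second inequality is trivial for $c=B^2$. For $c<B^2$, apply the same argument to the complementary set of nodes in $Q$, and raise their values. ■

### 3.1 Class 0 Density $p_0$ Known

When $p_0$ is known, we use a threshold rule whose type I error is exactly $\alpha$. The following proposition bounds its risk. It holds for all $n\le\infty$, which will be useful in Section 3.2.

**Proposition 1** *Under Condition 1, there is a random variable $\Xi\ge0$ with $\mathbb E\,\Xi\lesssim\varepsilon^{1+\gamma}$ such that*

*a) every threshold rule $\phi$ at $C^*$ satisfies $\mathcal E(\phi)\lesssim\varepsilon^{1+\gamma}+\Xi$;*

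*b) every threshold rule $\phi$ with $R_0(\phi)=\alpha$ satisfies $\mathcal E(\phi)\lesssim\Psi+\Xi$.*

**Proof** All integrals in this proof are with respect to $P_0$. Put $\zeta=(\xi-|f|/2)_+$ and $\Xi=\int\zeta$. The moment bound in Lemma 1 gives
$$\mathbb E\,\zeta(x)\lesssim\varepsilon\min\{1,(\varepsilon/|f(x)|)^{1+\gamma}\}.$$
Split $\mathcal X$ into dyadic shells of $|f|/\varepsilon$, as in Audibert and Tsybakov (2007). The margin assumption gives
$$\mathbb E\,\Xi\lesssim\sum_{i\ge0}\varepsilon\,2^{-i(1+\gamma)}(2^i\varepsilon)^\gamma\lesssim\varepsilon^{1+\gamma}.$$

Enlarge $\Lambda$ so that $\Lambda\ge L$ and $\Lambda\lambda_j\ge Lw_j^\beta$ for all $j\ge j_0$. This is possible by (3). Let $\phi$ be a threshold rule at $c$, and put $a=C^*-c$. Everything used below is symmetric under $(G,f,\phi,a)\mapsto(G^c,-f,1-\phi,-a)$, so assume that $a\ge0$. Define
$$u=\max\Big\{\int_G(1-\phi),\ \int_{G^c}\phi\Big\}.$$

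*A bound at one scale.* Fix $k\in\{j_0,\dots,J+1\}$ and put $\mu=\Lambda\lambda_k$. Let $U$ be the union of the cubes of $\mathcal D_k$ on which $f\ge-\mu$ everywhere. Let $W=U^c$ and $u'=P_0(G\cap W)$.

Each cube of $W$ contains a point where $f<-\mu\le-Lw_k^\beta$. Parts iii) and ii) of Condition 1 therefore give

$$0\le f\le Lw_k^\beta\le\mu\ \text{ on }G\cap W,\qquad u'\lesssim w_k^{\beta\gamma}.\tag{5}$$

If $k=J+1$, then $L\omega(w_k)<\mu$, and part iv) gives $u'=0$.

Sum the first inequality of Lemma 1 over the cubes of $W$, and the second over the cubes of $U$. Since $\xi\le|f|/2+\zeta$, we get

$$\int_W\phi\,\big(-f-\tfrac12|f|\big)\le(a+\mu)(u+u')+\Xi,\tag{6}$$

$$\int_U(1-\phi)\big(f-\tfrac12|f|+a-\mu\big)\le\Xi.\tag{7}$$

By (5) and (6),
$$\tfrac12\int_{W\setminus G}\phi|f|\le(a+\mu)(u+u')+\tfrac32\mu u'+\Xi .$$
Moreover, $\int_{W\cap G}(1-\phi)|f|\le\mu u'$ and $\int_{U\setminus G}\phi|f|\le\mu u$. Hence

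$$\mathcal E(\phi)\lesssim(a+\mu)(u+u')+\Xi+\int_{U\cap G}(1-\phi)f.\tag{8}$$

We now choose $k$ according to the size of $a$.

*Case 1: $a<5\Lambda\lambda_{j_0}$.* Take $k=j_0$, so that $\mu\asymp\varepsilon$. On $U\setminus G$, the last factor in (7) is at least $-5\mu/2$, and this set has mass at most $C_0\mu^\gamma$. On $U\cap G$, the factor is at least $f/2-\mu$. Thus
$$\int_{U\cap G}(1-\phi)f\lesssim\mu u+\mu^{1+\gamma}+\Xi .$$
By (5) and (8), $\mathcal E(\phi)\le C(\varepsilon u+\varepsilon^{1+\gamma}+\Xi)$ for a constant $C$.

The margin assumption gives $u\le C_0t^\gamma+\mathcal E(\phi)/t$ for every $t>0$. Taking $t=2C\varepsilon$ yields $\mathcal E(\phi)\lesssim\varepsilon^{1+\gamma}+\Xi$. This proves a), and it proves b) in the present case.

*Case 2: $a\ge5\Lambda\lambda_{j_0}$ and $R_0(\phi)=\alpha$.* Take the largest $k\le J+1$ with $5\Lambda\lambda_k\le a$. The last factor in (7) is now nonnegative on $U\setminus G$, and at least $(f+a)/2$ on $U\cap G$. Therefore
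$$\int_{U\cap G}(1-\phi)(f+a)\le2\Xi .$$
Because $R_0(\phi)=P_0(G)$, the two integrals that define $u$ are equal. Hence
$$au=a\int_G(1-\phi)\le au'+2\Xi,$$
and (8) becomes $\mathcal E(\phi)\lesssim au'+\Xi$.

If $k=J+1$, then $u'=0$. Otherwise $a<5\Lambda\lambda_{k+1}\lesssim\lambda_k$, and (5) gives $au'\lesssim\psi_k\lesssim\Psi$. ■

The proof does not need a separate bound on the distance from $c$ to $C^*$. That distance only selects the scale at which Lemma 1 is applied. Since a single scale is used, the bound involves the maximum of the $\psi_j$ and not their sum. This makes it sharp even when $d=2\beta\gamma$.

### 3.2 Class 0 Density $p_0$ Unknown

As in Tong (2013), the second class 0 sample sets the threshold. Let $d_n=\sqrt{\log(4/\delta)/(2n)}$, and let $\hat\phi$ be a threshold rule with $\int\hat\phi\,d\tilde P_0=\alpha-d_n$.

**Theorem 1** *Assume Condition 1, and let $n\le\infty$ be such that $d_n<\alpha$. With probability at least $1-\delta$,*
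$$R_0(\hat\phi)\le\alpha\qquad\text{and}\qquad R_1(\hat\phi)-R_1(\phi^*)\lesssim n^{-1/2}+\Psi .$$
*Also, $\mathcal E(\mathbb 1(\hat r\ge C^*))\lesssim\varepsilon^{1+\gamma}$ with probability at least $1-\delta$.*

**Proof** The Dvoretzky-Kiefer-Wolfowitz inequality (Massart, 1990) states that an empirical distribution function deviates from the true one by more than $t$ in sup-norm with probability at most $2e^{-2nt^2}$. Apply it to the values of $\hat r$ on $\tilde{\mathcal S}_0$, conditionally on the other samples. With probability at least $1-\delta/2$, we get $\alpha-2d_n\le R_0(\hat\phi)\le\alpha$.

Threshold rules are totally ordered, and their type I errors fill $[0,1]$. So, on this event, there is a threshold rule $\phi\ge\hat\phi$ with $R_0(\phi)=\alpha$. By (2) and $r\le B^2$,
$$R_1(\hat\phi)-R_1(\phi^*)\le\mathcal E(\phi)+2B^2d_n .$$
Both claims now follow from Proposition 1 and Markov's inequality for $\Xi$. ■

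## 4. Minimax Lower Bounds

The examples hide part of $G$ in small islands. Let $w$ be a small power of $1/2$, and let $v$ be a multiple of $8w$. Tile the *band* $\{b+8w\le x_1<b+8w+v\}$ by cubes of side $8w$, called *cells*. Some cells are *occupied*. Each occupied cell contains an *island*, which is the concentric closed cube of side $2w$.

Let $I$ be the union of the occupied cells, and put
$$u=|I|,\qquad G=\{x_1\le b\}\cup\{\text{islands}\},\qquad H=\{x_1>b+2w\}\setminus I .$$
Let $s(x)$ be the distance from $x$ to $G^c$ if $x\in G$, and to $G$ otherwise. Let $D$ be a function of $x_1-b$ with values in $[\lambda/2,\lambda]$. In this section $D\equiv\lambda$. With $\kappa=\min(1/12,L/4)$, define
$$g=\begin{cases}\kappa s^\beta&\text{on }G,\\[2pt]-\kappa\Big[\min(s,w)^\beta+D\min\{(s/w-1)_+,1\}+(x_1-b-8w-v)_+^\beta\Big]&\text{on }G^c.\end{cases}$$

We use two models:
$$\text{(A)}\quad p_0=1,\ \ p_1=C^*(1+g);\qquad\qquad\text{(B)}\quad p_1=1,\ \ p_0=\frac1{C^*(1+g)} .$$
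In each, $C^*$ is the normalizing constant and $f=C^*g$. Since $|g|\le1/4$, we have $C^*\in[4/5,4/3]$, and both densities lie in $[1/2,2]$.

For some constant $C'$, the parameters will satisfy

$$0<\lambda\le\omega(w),\quad4^{d+2}w\le u\le4^{d+4}w^{\beta\gamma},\quad v\le C'\lambda^\gamma,\quad8w+v\le\frac{\min(\alpha,1-\alpha)}{16}.\tag{9}$$

Lemma 4 in the Appendix chooses $b$ so that $P_0(G)=\alpha$. It also shows that both models belong to $\mathcal P(\omega)$ when $C_0$ is large enough. The next lemma shows that a good NP classifier has to find the islands.

**Lemma 2** *Assume (9), and let $\theta=8^{-d-2}$. There is a constant $c_1>0$ such that, in either model, every classifier $\phi$ satisfying (1) with $\rho=c_1\lambda u$ also satisfies*

$$\int_I\phi\,dx-\int_H\phi\,dx\ge\theta u.\tag{10}$$

*If $\lambda\le w^\beta$, then (10) already follows from $\mathcal E(\phi)\le c_1\lambda u$.*

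**Proof** By (2), we have $\mathcal E(\phi)\le\rho$ and $|R_0(\phi)-\alpha|\le\rho/C^*$. On $H$ we have $s\ge2w$, so $-f\gtrsim\lambda$. Hence $\int_H\phi\,dx\lesssim\rho/\lambda$.

The islands have $P_0$-mass at least $4^{-d}u/2$. Therefore
$$P_0(x_1\le b+2w)\le\alpha-\tfrac124^{-d}u+4w\le\alpha-4^{-d-1}u .$$
The sets $\{x_1\le b+2w\}$, $I$ and $H$ partition $\mathcal X$, and $\lambda\le1$. So
$$2\int_I\phi\,dx\ge\int_I\phi\,dP_0\ge4^{-d-1}u-O(\rho/\lambda).$$
This gives (10) when $c_1$ is small.

For the last claim, consider the central cubes of side $w$ in the islands. They have total volume $8^{-d}u$, and $f\gtrsim w^\beta\ge\lambda$ on them. Thus $\int_I\phi\,dx\ge8^{-d}u-O(\rho/\lambda)$, while the bound on $H$ is unchanged. ■

### 4.1 Class 0 Density $p_0$ Known

**Proposition 2** *Let $n=\infty$, and let $C_0$ and $m$ be large enough. Then $\rho_{\rm NP}(\omega)\gtrsim\Psi$ and $\rho_{\rm cl}(\omega)\gtrsim\varepsilon^{1+\gamma}$. Both bounds hold even if $p_0\equiv1$ and the procedure is given $C^*$.*

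**Proof** Fix $j\in\{j_0,J\}$. For constants $c_2\le1$ and $M_0\ge2$ chosen below, put
$$w=w_j,\qquad\lambda=c_2\lambda_j,\qquad k=\lceil4^{d+2}w^{\beta\gamma-1}\rceil,\qquad M=\lceil M_02^{(j-j_0)\beta\gamma}\rceil .$$
Use model (A), with a band of $kM$ layers of cells. Divide the cells into groups of $M$. In each group, independently, occupy one cell chosen uniformly at random. Then
$$u=8wk\asymp w^{\beta\gamma},\qquad v=Mu\asymp\varepsilon^\gamma\lesssim\lambda^\gamma,$$
so (9) holds for large $N$. Moving an island to another cell only exchanges the restrictions of $g$ to two cells. Hence $b$ and $C^*$ can be taken to be the same for all configurations.

Consider two configurations that differ in one group. Their densities differ on two cells, by $O(w^\beta+\lambda)$. Bound the Kullback-Leibler divergence of one observation by the $\chi^2$ divergence. The divergence between the laws of the data is then at most
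$$\mathcal K=CN(w^\beta+\lambda)^2w^d\le C_2\{1+c_2^2(j-j_0)\},$$
where $C_2$ depends only on $d$ and $\beta$. On the other hand,
$$\log M\ge\log M_0+(j-j_0)\beta\gamma\log2 .$$
Choose $M_0$ large and $c_2$ small, depending only on $d,\beta,\gamma$, so that $(\mathcal K+\log2)/\log M\le\theta/4$. Apply Fano's inequality (see Tsybakov, 2009) conditionally on the other groups. Any guess of the occupied cell of a given group is then correct with probability at most $\theta/4$.

A classifier $\hat\phi$ provides such a guess. Let $y_i$ be its average over cell $i$ of the group. Choose cell $i$ with probability $y_i/\max(1,\sum_ly_l)$, and assign any remaining probability arbitrarily. If cell $i$ is occupied, the guess is correct with probability at least
$$\frac{y_i}{1+\sum_{l\ne i}y_l}\ge y_i-\sum_{l\ne i}y_l .$$
On the event (10), the average of the right side over the groups is at least $\theta$. So (10) has probability at most $1/4$ under the prior.

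By Lemma 2, there is a configuration for which (1) with $\rho=c_1\lambda u\asymp\psi_j$ has probability at most $1/4$. Using both values of $j$ gives the NP bound. For $j=j_0$ we have $\lambda\le w^\beta$, and the last claim of Lemma 2 gives the classical bound. ■

The classical bound is of the type proved by Audibert and Tsybakov (2007) and Rigollet and Vert (2009). The new case is $j=J$. There $\lambda$ may be far larger than the height $w^\beta$ of the islands, and only the NP constraint forces the classifier to find them.

The examples need not be discontinuous. If $\omega(t)=t^{\beta'}$ with $0<\beta'<\beta\le1$, then $p_1$ is globally $\beta'$-Hölder and $\max(r,C^*)$ is globally $\beta$-Hölder, with bounded constants.

The two sides can also be exchanged. Lemma 2 uses only bounds on $\mathcal E(\phi)$ and $|R_0(\phi)-\alpha|$, so we may replace $g,\alpha,\phi$ by $-g,1-\alpha,1-\phi$. This gives the situation of Section 1.3, where the anomalous side is the rough one.

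The lower bound also survives Tong's detection condition, with the strongest exponent that the margin assumption permits.

**Proposition 3** *There are constants $C_1,t_0>0$ such that Proposition 2 remains true for the members of $\mathcal P(\omega)$ that satisfy*
$$\min\{P_0(0\le f\le t),\ P_0(-t\le f\le0)\}\ge C_1t^\gamma\qquad\text{for }0<t\le t_0 .$$

**Proof** In the preceding construction, reset $g$ to $\kappa_1$ on $\{x_1<\alpha/8\}$ and to $-\kappa_1$ on $\{x_1\ge1-(1-\alpha)/8\}$. By (9) and the range of $b$ in Lemma 4, each slab is at a distance bounded below from the opposite side of the boundary. For a small constant $\kappa_1>0$, the proofs of Lemmas 2 and 4 and Proposition 2 are unchanged apart from constants. Call the result the base model.

Cut each slab into $q$ equal slices in the direction $x_1$. On each slice, multiply $g$ by
$$(1+1/\gamma)\,\{z+Z\}^{1/\gamma}.$$
Here $z\in[0,1)$ is the relative position of $x_1$ in the slice, braces denote the fractional part, and the shifts $Z$ are independent and uniform on $[0,1)$.

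The factor has mean one over $z$, so $G$, $C^*$ and $R_1(\phi^*)$ do not change. For small $t$, each slab now contributes mass proportional to $t^\gamma$ to $\{|f|\le t\}$. Thus Condition 1 and the detection condition hold for all shifts, with constants independent of $q$.

The factor also has mean one over $Z$. Fix $m$ and let $q\to\infty$. With probability tending to one, no slice contains two observations. On that event, the density of the sample, averaged over the shifts, equals its density in the base model.

Given the sample, the shifts of the empty slices remain independent and uniform. So $R_1(\hat\phi)$ differs from its value in the base model by $O_P(m/q+q^{-1/2})$, and $R_0(\hat\phi)$ is the same. By (2), the corresponding statement holds for $\mathcal E(\hat\phi)$.

A procedure that achieves accuracy $\rho$ with probability $3/4$ for all $q$ and all shifts therefore achieves accuracy $2\rho$ in the base model with probability at least $1/2$. The proof of Proposition 2 rules this out when $\rho$ is a small enough multiple of the stated rate. ■

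### 4.2 Class 0 Density $p_0$ Unknown

**Theorem 2** *Let $\beta\gamma\le1$, and let $C_0$ exceed a constant depending only on $d,\alpha,\beta,\gamma,L$. For every modulus $\omega$, and all $m$ and $n\le\infty$ with $N=\min(m,n)$ large enough,*
$$\rho_{\rm cl}(\omega)\asymp N^{-\frac{\beta(1+\gamma)}{2\beta+d}},\qquad\rho_{\rm NP}(\omega)\asymp n^{-1/2}+N^{-\frac{\beta(1+\gamma)}{2\beta+d}}+\lambda_Jw_J^{\beta\gamma}.$$

**Proof** Theorem 1 gives the upper bounds.

If $m\le n$, the proof of Proposition 2 applies, because class 0 observations carry no information in model (A). If $n<m$, repeat that proof in model (B). Then only the $2n$ class 0 observations carry information, and the divergence bound is the same up to a constant.

It remains to prove that $\rho_{\rm NP}\gtrsim n^{-1/2}$ for finite $n$. Let $\Delta=c\,n^{-1/2}$ with $c$ small, and define the increasing function
$$F(t)=\int_b^t\min\{|z-b|,\,|z-b-\Delta|\}^{\beta-1}\,dz .$$
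Let $b'$ be $b$ or $b+\Delta$. Between $b'$ and $t$, the minimum is at most $|t-b'|$. For every $y>0$, it is at most $y$ on a set of length at most $4y$. These two facts give
$$|F(t)-F(b')|\asymp|t-b'|^\beta,$$
with constants depending only on $\beta$.

Take $p_1=1$ and $p_0(x)=1+\kappa'\{F(x_1)-\int_0^1F\}$, with $\kappa'$ small enough that $p_0\in[3/4,5/4]$. By continuity, there is $b\in[\alpha/2,(1+\alpha)/2]$ with $P_0(x_1\le b+\Delta)=\alpha$. Put $\tau=P_0(b<x_1\le b+\Delta)$ and
$$p_0'=p_0+\frac{4\tau}{\alpha}\,\mathbb 1\Big(x_1<\frac\alpha4\Big)-\frac{4\tau}{1-\alpha}\,\mathbb 1\Big(x_1>1-\frac{1-\alpha}4\Big).$$
Then $P_0'(x_1\le b)=\alpha$.

The perturbation is $O(\Delta)$ and is supported away from $b$. So, for large $n$, the pairs $(p_0,p_1)$ and $(p_0',p_1)$ have oracle regions $\{x_1\le b'\}$, with $b'=b+\Delta$ and $b'=b$ respectively. In both, $|f|\asymp\kappa'|x_1-b'|^\beta$. Since $1/\beta\ge\gamma$, both belong to $\mathcal P(\omega)$ when $\kappa'$ is small and $C_0$ is large.

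We have $\chi^2(P_0',P_0)\lesssim\Delta^2$. For small $c$, the two laws of the data are therefore within $1/4$ in total variation.

By the Neyman-Pearson Lemma, $\int\hat\phi\,dP_0'\le\alpha$ implies $\int\hat\phi\,dP_1\le b$. Under the first pair, this means an excess type II error of at least $\Delta$. If (1) were attainable with $\rho<\Delta$, the event $\int\hat\phi\,dP_0'\le\alpha$ would have probability at least $3/4$ under the second pair and at most $1/4$ under the first. This is a contradiction. ■

**Corollary 1** *Under the assumptions of Theorem 2:*

*a) If $\omega(t)=t^\beta$, then $\rho_{\rm NP}\asymp n^{-1/2}+N^{-\beta(1+\gamma)/(2\beta+d)}$.*

*b) If $\omega(t)=t^{\beta'}$ with $0\le\beta'<\beta$, then, with constants that may depend on $\beta'$,*
$$\rho_{\rm NP}\asymp n^{-1/2}+N^{-\frac{\beta(1+\gamma)}{2\beta+d}}+\Big(\frac{\log N}N\Big)^{\frac{\beta'+\beta\gamma}{2\beta'+d}}.$$

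*c) Let $d\ge2\beta\gamma$ and $n=\infty$, and fix $\omega$. Then $\rho_{\rm NP}=O(\rho_{\rm cl})$ as $m\to\infty$ if and only if $\omega(t)=O(t^\beta)$ as $t\to0$.*

**Proof** In b), $J$ is the largest $j$ with $\ell_j2^{j(2\beta'+d)}\le N$. Hence $\ell_J\asymp\log N$, $w_J\asymp(\log N/N)^{1/(2\beta'+d)}$ and $\lambda_J\asymp w_J^{\beta'}$.

For a) and c), note that
$$\lambda_j/w_j^\beta\asymp\ell_j^{1/2}\,2^{(j-j_0)(\beta+d/2)}.$$
If $\omega(t)=O(t^\beta)$, then $J-j_0$ is bounded, and so $\Psi\asymp\varepsilon^{1+\gamma}$. Otherwise, $\omega(w_j)/w_j^\beta$ is unbounded. For each fixed $k$ there are then infinitely many $j$ such that $J\ge j$ when $m$ is chosen with $j_0=j-k$. Thus $J-j_0$ is unbounded, and (4) completes the proof. ■

The exponent $(\beta'+\beta\gamma)/(2\beta'+d)$ is strictly increasing in $\beta'$ exactly when $d>2\beta\gamma$. So, for known $p_0$, part b) has three regimes. The NP rate is polynomially slower than the classical rate if $d>2\beta\gamma$, slower by the factor $\sqrt{\log m}$ if $d=2\beta\gamma$, and of the same order if $d<2\beta\gamma$. For $\beta'=0$, $\beta\gamma=1$ and $d\ge2$, it equals $(\log m/m)^{1/d}$. This is the rate that Scott and Nowak (2006) obtained for boundaries of box-counting dimension $d-1$ without a margin assumption.

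In high dimension, the gap is close to the largest that the margin assumption allows. Indeed, that assumption gives $|R_0(\phi)-\alpha|\lesssim\mathcal E(\phi)^{\gamma/(1+\gamma)}$. If $p_0$ is known, multiply $\phi$ by $\min\{1,\alpha/R_0(\phi)\}$ and apply (2). This shows that $\rho_{\rm NP}\lesssim\rho_{\rm cl}^{\gamma/(1+\gamma)}$. For $\beta'=0$ and $d>2\beta\gamma$, the ratio of our two exponents is $\frac\gamma{1+\gamma}(1+2\beta/d)$. Hence no power larger than $\gamma/(1+\gamma)$ is valid in all dimensions.

## 5. Plug-in Based on Kernel Estimators

We finally consider the classifiers of Tong (2013, Section 3.1). Let $p_0\equiv1$ be known, and let
$$\hat p_1(x)=\frac1{mh^d}\sum_{X\in\mathcal S_1}K\Big(\frac{X-x}h\Big),$$
where $K$ is bounded, is supported in $[-1,1]^d$, and has integral one. Higher order kernels are allowed.

**Theorem 3** *Let $\omega(t)=t^{\beta'}$ with $0\le\beta'<\beta$, let $\beta\gamma\le1$, and let $C_0$ be large enough. Put $\tilde\beta=(\beta'+\beta\gamma)/(1+\gamma)$. Let $h=h_m$ be deterministic, with $h\to0$ and $mh^d\to\infty$. Let $\hat\phi$ be a nondecreasing function of $\hat p_1$, where the function may depend on the data.*

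*There is $c>0$, which may also depend on $K$ and $\beta'$, such that the following holds for all large $m$. Under some member of $\mathcal P(\omega)$ with $p_0\equiv1$, the event (1) with*
$$\rho=c\,m^{-\frac{\tilde\beta(1+\gamma)}{2\tilde\beta+d}}$$
*has probability at most $2/3$.*

**Proof** Let $h_*=m^{-1/(2\tilde\beta+d)}$, so that $\rho=c\,h_*^{\beta'+\beta\gamma}$. Let $e_1$ be the first coordinate vector.

*Case 1: $h\ge h_*$.* Let $\Gamma$ be a large power of two, and choose a dyadic $w$ with $h\le8\Gamma w<2h$. Put
$$\lambda=w^{\beta'},\qquad k=\lceil4^{d+2}\Gamma^{d-1}w^{\beta\gamma-1}\rceil .$$
Use model (A), and group the cells into cubic blocks of side $8\Gamma w$. The band consists of two halves, each with $k+2$ layers of blocks. Occupy one cell in each block of the $k$ inner layers of the left half. Take $D=\lambda$ to the left of the middle of the band, and $D=\lambda/2$ to the right. Then $u=8kw\Gamma^{1-d}$ and $v=O(w^{\beta\gamma})=o(\lambda^\gamma)$. So (9) holds with $C'=1$ for large $m$.

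Let $I^\circ$ be the set of points of $I$ at distance more than $h$ from the faces of the cube. Then $|I\setminus I^\circ|=o(u)$. For $x\in I^\circ$, put $x'=x+(v/2)e_1\in H$. The kernel window at $x'$ lies in the right half of the band, so
$$\mathbb E\,\hat p_1(x')=C^*(1-\kappa w^\beta-\kappa\lambda/2).$$
The window at $x$ lies in the left half, and it overlaps at most $3^d$ occupied cells. Each has volume at most $(2h/\Gamma)^d$. On these cells, $g$ differs from its value on the empty cells of that half by at most $3\kappa\lambda$. Thus
$$\big|\mathbb E\,\hat p_1(x)-C^*(1-\kappa w^\beta-\kappa\lambda)\big|\le3C^*\kappa\lambda\,\|K\|_\infty(6/\Gamma)^d .$$
For large $\Gamma$, it follows that $\mathbb E\,\hat p_1(x')-\mathbb E\,\hat p_1(x)\ge C^*\kappa\lambda/4$.

Both standard deviations are $O((mh^d)^{-1/2})=O(h^{\tilde\beta})=o(\lambda)$. By Chebyshev's inequality, $\hat\phi(x)\le\hat\phi(x')$ with probability $1-o(1)$, uniformly over $x\in I^\circ$. Hence
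$$\mathbb E\Big(\int_I\hat\phi\,dx-\int_H\hat\phi\,dx\Big)_+=o(u),$$
and (10) has probability $o(1)$. Since $\lambda u\asymp h^{\beta'+\beta\gamma}\ge h_*^{\beta'+\beta\gamma}$, Lemma 2 settles this case.

*Case 2: $h<h_*$.* Take
$$p_1(x)=C^*\big\{1+\kappa\,\mathrm{sign}(\alpha-x_1)\,|\alpha-x_1|^{1/\gamma}\big\},$$
with $C^*$ the normalizing constant. This gives a member of $\mathcal P(\omega)$, because $1/\gamma\ge\beta$. Let $t=c_3h_*^{\tilde\beta}$ with $c_3$ small. Then $t\le c_3(mh^d)^{-1/2}$. Also $h=o(t^\gamma)$, since $\tilde\beta\gamma<1$.

Let $E=[\alpha-2t^\gamma,\alpha-t^\gamma]\times[1/4,3/4]^{d-1}$. For $x\in E$, put $x'=x+3t^\gamma e_1$. Then $f(x)\gtrsim t$ and $-f(x')\gtrsim t$, and the two kernel windows are disjoint.

The difference $\hat p_1(x)-\hat p_1(x')$ is an average of i.i.d. variables. It has mean $O(t)$, variance of order $(mh^d)^{-1}$, and Lyapunov ratio $O((mh^d)^{-1/2})$. By the Berry-Esseen theorem, it is nonpositive with probability at least $2/5$ when $c_3$ is small and $m$ is large.

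The fraction of $x\in E$ for which this happens has mean at least $2/5$. It is therefore at least $1/10$ with probability at least $1/3$. At each such $x$, we have $1-\hat\phi(x)+\hat\phi(x')\ge1$. So, with probability at least $1/3$,
$$\mathcal E(\hat\phi)\gtrsim t^{1+\gamma}\asymp h_*^{\beta'+\beta\gamma}.$$
By (2), the event (1) implies $\mathcal E(\hat\phi)\le\rho$. Taking $c$ small completes the proof. ■

Since $\beta'<\tilde\beta<\beta$, the exponent in Theorem 3 is strictly smaller than both nonparametric exponents in Corollary 1 b). This holds in every dimension. A bandwidth small enough to resolve the islands is too noisy elsewhere. The estimator of Definition 3 avoids this conflict by using all scales at once.

## Appendix A. Technical Lemmas

Lemma 3 separates the empirical noise into a part that is small at every scale and a remainder of size $\varepsilon$. Lemma 4 checks that the examples belong to the model.

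**Lemma 3** *Let $p_i\le B$. There are a constant $A_0=A_0(d,\gamma,B)$ and a random function $\xi_i$ such that $\sup_x\mathbb E|\xi_i(x)|^{2+\gamma}\lesssim\varepsilon^{2+\gamma}$ and*
$$\Big|\hat P_i(Q)-P_i(Q)-\int_Q\xi_i\,dx\Big|\le A_0\lambda_j|Q|\qquad\text{for all }Q\in\mathcal D_j,\ \ j_0\le j\le j_1 .$$

**Proof** For $x\in Q\in\mathcal D_j$, let $\eta_j(x)=(\hat P_i-P_i)(Q)/|Q|$. For $j>j_0$, let $\Delta_j=\eta_j-\eta_{j-1}$, and let $M_j(x)$ be the maximum of $|\Delta_j|$ over the cube of $\mathcal D_{j-1}$ that contains $x$. For a constant $A_1\ge1$, define
$$\xi_i=\eta_{j_0}+\sum_{j_0<l\le j_1}\Delta_l\,\mathbb 1(M_l>A_1\lambda_l).$$

Let $Q\in\mathcal D_j$. The terms with $l>j$ integrate to zero over $Q$, and the other terms are constant on $Q$. By (3), the quantity to be bounded is therefore at most
$$|Q|\sum_{j_0<l\le j}A_1\lambda_l\le4A_1\lambda_j|Q| .$$
We take $A_0=4A_1$.

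For the moment bound, let $q=2+\gamma$ and $\sigma_j=(Nw_j^d)^{-1/2}$. Then $\sigma_j\le\lambda_j\le2^{(d+1)/2}$ for $j\le j_1$. Bernstein's inequality gives
$$\mathbb P\big(|\eta_j(x)|>t\sigma_j\big)\le2\exp\Big(-\frac{t^2}{2(B+t\sigma_j/3)}\Big).$$
The variable $M_j(x)$ is at most twice the largest of $2^d$ values of $|\eta_j|$. So, for some $c=c(d,B)>0$,
$$\|\eta_{j_0}(x)\|_{L^q}\lesssim\varepsilon,\qquad\|M_j(x)\|_{L^{2q}}\lesssim\sigma_j,\qquad\mathbb P(M_j(x)>A_1\lambda_j)\le2^{d+1}e^{-cA_1\ell_j}.$$
The Minkowski and Cauchy-Schwarz inequalities now give
$$\|\xi_i(x)\|_{L^q}\lesssim\varepsilon+\varepsilon\sum_{j>j_0}2^{(j-j_0)d/2}\,e^{-cA_1\ell_j/(2q)} .$$
This is $O(\varepsilon)$ when $A_1$ is large enough. ■

**Lemma 4** *Assume (9). In each of models (A) and (B), there is $b\in[\alpha/4,\,1-(1-\alpha)/4]$ with $P_0(G)=\alpha$. For this $b$, the model belongs to $\mathcal P(\omega)$ whenever $C_0$ exceeds a constant depending only on $d,\beta,\gamma,L,C'$.*

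**Proof** The mass $P_0(G)$ is continuous in $b$. At the left endpoint, $P_0(G)\le2(\alpha/4+v)<\alpha$. At the right endpoint, $P_0(G^c)\le(1-\alpha)/2$. So a suitable $b$ exists. Since $\{g\ge0\}=G$, part i) of Condition 1 holds.

On $G$ we have $|f|\le Ls^\beta$. On $G^c$, each of the three terms that define $g$ is at most $\omega(s)$. For the middle term, this is because it vanishes unless $s>w$, and $D\le\omega(w)$. Thus $|f|\le4\kappa\,\omega(s)\le L\omega(s)$ on $G^c$. Parts iii) and iv) follow.

For part ii), it suffices to show that $E_t=\{|g|\le\kappa t\}$ has volume $O(t^\gamma)$ for $t\le1$. Put $z=t^{1/\beta}$, so that $z\le z^{\beta\gamma}=t^\gamma$. There are three cases.

- If $z<w$, then $E_t\subseteq\{s\le z\}$. This set has volume $O(z(1+u/w))=O(zw^{\beta\gamma-1})=O(z^{\beta\gamma})$.
- If $z\ge w$ and $t<\lambda/2$, then $E_t$ misses $H$. So it lies in $I\cup\{b-z\le x_1\le b+2w\}$, which has volume at most $u+3z=O(z^{\beta\gamma})$.
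- If $z\ge w$ and $t\ge\lambda/2$, then $E_t\subseteq\{b-z\le x_1\le b+8w+v+z\}$. This set has volume at most $10z+v=O(t^\gamma)$. ■
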